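# A short proof of asymptotic normality for the complexity index estimator of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity index of a random curve is the parameter of the volumetric factor of its small-ball probability. Bongiorno, Goia and Vieu estimate it by minimizing a cosine dissimilarity, and state that the estimator is consistent and asymptotically normal. Both results are proved here from a variance computation and the central limit theorem for bounded i.i.d. vectors. No uniform convergence, empirical Hessian or limit theorem for processes is needed. The argument also covers a singular population Hessian, which the original statement allows but the original proof excludes.

**Keywords:** Functional data, Complexity index, Minimum distance, Convexity.

## 1 Introduction

The complexity of a random element $X$ of a semi-metric space $(\mathcal F,d)$ can be read from the mass that its law gives to small balls. A common model is

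$$\mathbb P(X\in B(\chi,h))\sim\psi(\chi)\,\phi_{\theta_0}(h)\quad\text{as }h\to0,\qquad \mathbb E[\psi(X)]=1, \tag{1}$$

where $\{\phi_\theta,\ \theta\in\Theta\subset\mathbb R^p\}$ is a known family and $\theta_0$ is called the complexity index. Powers of $h$ arise for fractal-type processes, and exponentially small functions for many Gaussian ones (see [5]). Building on [2], Bongiorno, Goia and Vieu [3] estimate $\theta_0$ by fitting $\phi_\theta$ to a nonparametric pilot. Their main result, Theorem 2 of [3], is a central limit theorem for this estimator. Dependent samples are treated in [1] for monomial $\phi_\theta$.

The proof in [3] first obtains consistency from the uniform convergence of the pilot and of the criterion. It then expands the gradient of the empirical criterion, proves that the empirical Hessian converges, and inverts it. Lastly, it appeals to the Gaussian limit of a process of U-statistics ([6], [11]). Another route is the general theory of minimum distance estimation ([7], [9]), which also takes the limit law from the weak convergence of a process. Both routes need a non-singular population Hessian, whereas the statement in [3] only asks for strict convexity.

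The proof given here avoids these steps by studying the *population* criterion $\delta$ at the estimator $\theta_n$. A triangle inequality gives $\delta(\theta_n)=O_P(1/n)$. An exact identity expresses $\nabla\delta(\theta_n)$ through the error of the pilot. The tangent inequality for convex functions then replaces $\nabla\delta(\theta_n)$ by $\nabla^2\delta(\theta_0)(\theta_n-\theta_0)$, so that no matrix is inverted.

Several ingredients are classical, and are proved again below. The triangle inequality is the basic device of the minimum distance method [12]. Using the first order condition with first derivatives only is standard for moment estimators [8, Section 3.3]. The decomposition of the pilot is Hoeffding's [6]. Singular Hessians are handled in [10] through higher order expansions. The closest relative of our convexity step that we know is [4, Lemmas 3.1 and 3.2], where convexity removes cubic terms at a minimum with fourth-order growth. Neither third derivatives nor a growth condition are used here.

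Section 2 defines the estimator and spells out the conditions that [3] uses without listing them in its statements. Consistency is proved in Section 3 and asymptotic normality in Section 4. Section 5, which the proofs do not use, shows why those conditions cannot simply be omitted.

## 2 The complexity index estimator

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$, with $d$ symmetric and measurable. On a fixed interval $\mathcal H=[h_m,h_M]$, $0<h_m<h_M$, the pilot is

$$\phi_n(h)=\binom n2^{-1}\sum_{i<j}\mathbb I_{\{d(X_i,X_j)\le h\}}.$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2_{\mathcal H}$, and $|\cdot|$ for the Euclidean norm. Inner products with a vector of functions are taken entrywise. For a given real function $g$, put

$$f_n=g(\phi_n),\qquad f_\theta=g(\phi_\theta),\qquad u_\theta=f_\theta/\|f_\theta\|,$$

where each $f_\theta$ is a non-null element of $\mathcal L^2_{\mathcal H}$. The subscript $0$ stands for $\theta_0$. The estimator of [3] and its population criterion are

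$$\theta_n\in\arg\min_{\theta\in\Theta}\left\{1-\frac{\langle f_n,u_\theta\rangle^2}{\|f_n\|^2}\right\},\qquad \delta(\theta)=1-\langle u_0,u_\theta\rangle^2, \tag{2}$$

with $\Theta$ compact. Any measurable minimizer may be taken. When the criterion is undefined, an event whose probability will be seen to vanish, $\theta_n$ is arbitrary.

The model is understood as in the proofs of [3], that is, with the following conditions.

**(A1)** $\mathbb P(d(X_1,X_2)\le h)=\phi_0(h)>0$ for $h\in\mathcal H$.

**(A2)** $\delta$ is continuous on $\Theta$ and $\theta_0$ is its only minimizer.

**(A3)** $\theta_0$ is interior to $\Theta$. Near $\theta_0$, the map $\theta\mapsto u_\theta\in\mathcal L^2_{\mathcal H}$ is differentiable, and its gradient satisfies $\dot u_\theta=\dot u_0+O(|\theta-\theta_0|)$. At $\theta_0$ the gradient is given by the chain rule:

$$\dot u_0=\frac{\eta}{\|f_0\|^3},\qquad \eta=\|f_0\|^2\dot f_0-\langle f_0,\dot f_0\rangle f_0,\qquad \dot f_0=g'(\phi_0)\,\nabla_\theta\phi_\theta\big|_{\theta=\theta_0}.$$

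None of these goes beyond [3]. Positivity is assumed in Section 2 of that paper. The equality in (A1) is equivalent to the pointwise consistency of $\phi_n$, invoked in the proof of its Proposition 1. Both parts of (A2) are invoked in the proof of its Theorem 1. Condition (A3) is needed only for normality. It is weaker than what the proof of its Theorem 2 uses, where the gradient is set to zero at $\theta_n$ and $u_\theta$ is differentiated twice. The entries of $\eta$ are the functions $\eta_{0,r}$ of that proof.

## 3 Weak consistency

The first result contains Theorem 1 of [3], in which $g$ is Hölder continuous.

**Theorem 1** *Under (A1) and (A2), if $g$ is continuous on $(0,+\infty)$, then $\theta_n\to\theta_0$ in probability.*

All that is needed about the pilot, here and in Section 4, is the next proposition. Put $q_h(x)=\mathbb P(d(x,X)\le h)-\phi_0(h)$.

**Proposition 1** *Under (A1), for every $h\in\mathcal H$,*

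$$\phi_n(h)-\phi_0(h)=\frac2n\sum_{i=1}^nq_h(X_i)+\rho_n(h),$$

*where $\mathbb E[\rho_n(h)^2]\le n^{-2}$. Moreover, $\mathbb E[(\phi_n(h)-\phi_0(h))^2]\le n^{-1}$.*

**Proof of Theorem 1** Let $a=\phi_0(h_m)/2$. By Proposition 1, Fubini's theorem and Markov's inequality, $\|\phi_n-\phi_0\|=O_P(n^{-1/2})$ and the event $A_n=\{\phi_n(h_m)\ge a\}$ has probability tending to one. On $A_n$, the non-decreasing functions $\phi_n$ and $\phi_0$ take values in $[a,1]$. By uniform continuity, for each $\varepsilon>0$ there is $C$ such that $|g(y)-g(x)|\le\varepsilon+C|y-x|$ on $[a,1]$. Hence $\|f_n-f_0\|\to0$ in probability. In particular, (2) is well defined with probability tending to one.

Let $L_\theta$ be the line spanned by $u_\theta$. Since $\operatorname{dist}(f,L_\theta)^2=\|f\|^2-\langle f,u_\theta\rangle^2$, the estimator minimizes $\operatorname{dist}(f_n,L_\theta)$. As $f_0\in L_{\theta_0}$,

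$$\|f_0\|\sqrt{\delta(\theta_n)}=\operatorname{dist}(f_0,L_{\theta_n})\le\|f_0-f_n\|+\operatorname{dist}(f_n,L_{\theta_n})\le2\|f_n-f_0\|. \tag{3}$$

Thus $\delta(\theta_n)\to0$ in probability. By (A2) and compactness, $\delta$ is bounded away from zero outside any neighbourhood of $\theta_0$, and the result follows. $\square$

**Proof of Proposition 1** The symmetric function

$$w(x,y)=\mathbb I_{\{d(x,y)\le h\}}-\phi_0(h)-q_h(x)-q_h(y)$$

satisfies $\mathbb E[w(x,X)]=0$ for every $x$. Therefore the variables $q_h(X_i)$ and $w(X_i,X_j)$, $i<j$, are centred and pairwise uncorrelated. In particular, $2\mathbb E[q_h^2]+\mathbb E[w^2]$ is the variance of an indicator, so it is at most $1/4$. Since $\rho_n(h)$ is the average of the $w(X_i,X_j)$,

$$\mathbb E[\rho_n(h)^2]\le\frac1{2n(n-1)}\le\frac1{n^2},\qquad \mathbb E[(\phi_n(h)-\phi_0(h))^2]\le\frac1{2n}+\frac1{n^2}\le\frac1n.\qquad\square$$

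## 4 Asymptotic normality

Define

$$\varsigma(h,h')=4\,\mathbb E[q_h(X)q_{h'}(X)]=4\,\mathbb P\big(d(X_1,X_2)\le h,\ d(X_1,X_3)\le h'\big)-4\phi_0(h)\phi_0(h')$$

and

$$\Gamma=\int_{\mathcal H}\int_{\mathcal H}g'(\phi_0(h))\,\varsigma(h,h')\,g'(\phi_0(h'))\ \eta(h)\eta(h')^\top\,dh\,dh'.$$

This is the matrix (11) of [3]. The sum defining $\varsigma$ there has no stated range, and is to be taken over the four ways in which two pairs share exactly one index.

**Theorem 2** *Assume (A1)–(A3), that $g$ is $\mathcal C^2(0,+\infty)$, and that $\delta$ is $\mathcal C^2$ and convex near $\theta_0$. Then*

$$\sqrt n\,\frac{\|f_0\|^4}{2}\,\nabla^2\delta(\theta_0)(\theta_n-\theta_0)\longrightarrow\mathcal N(0,\Gamma)\qquad\text{in distribution.}$$

This contains Theorem 2 of [3], where $\delta$ is $\mathcal C^2$ and strictly convex on all of $\Theta$, which implies (A2). The Hölder condition and the condition $g'\ne0$ are not needed, so $g=\log$ is covered. Both $\Gamma$ and $\nabla^2\delta(\theta_0)$ may be singular.

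The proof uses one deterministic fact.

**Proposition 2** *Let $G$ be convex and $\mathcal C^2$ near $0\in\mathbb R^p$, with $G(0)=0$ and $\nabla G(t)=Mt+O(|t|^2)$, where $M=\nabla^2G(0)$. Then $|Mt-\nabla G(t)|^2=o(G(t))$ as $t\to0$.*

For invertible $M$ this is immediate, because $G(t)\ge c|t|^2$ near $0$ for some $c>0$. An argument is required only in the singular case.

**Proof of Theorem 2** Since $g$ is Lipschitz on $[a,1]$, the bound $\|\phi_n-\phi_0\|=O_P(n^{-1/2})$ and (3) give

$$\|f_n-f_0\|=O_P(n^{-1/2}),\qquad\delta(\theta_n)=O_P(n^{-1}). \tag{4}$$

By (2), $\nabla\delta(\theta)=-2\langle u_0,u_\theta\rangle\langle u_0,\dot u_\theta\rangle$ near $\theta_0$. Hence

$$\nabla\delta(\theta)=2\langle u_0,u_\theta\rangle\langle v-u_0,\dot u_\theta\rangle\qquad\text{whenever }\langle v,\dot u_\theta\rangle=0. \tag{5}$$

We apply this identity twice.

First take $v=u_\theta$, which is allowed because $\|u_\theta\|$ is constant. With $t=\theta-\theta_0$, (A3) gives $u_\theta-u_0=t^\top\dot u_0+O(|t|^2)$, so that $\nabla\delta(\theta)=2\langle t^\top\dot u_0,\dot u_0\rangle+O(|t|^2)$. The linear term is necessarily $\nabla^2\delta(\theta_0)t$. Proposition 2 thus applies to $G(t)=\delta(\theta_0+t)$, and Theorem 1 and (4) yield

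$$\nabla^2\delta(\theta_0)(\theta_n-\theta_0)=\nabla\delta(\theta_n)+o_P(n^{-1/2}). \tag{6}$$

Next, with probability tending to one, $\theta_n$ is an interior maximizer of $\langle f_n,u_\theta\rangle^2$ lying in the neighbourhood of (A3), and the maximum is at least $\langle f_n,u_0\rangle^2>0$. Then $\langle f_n,\dot u_{\theta_n}\rangle=0$, so (5) holds with $\theta=\theta_n$ and $v=f_n/\|f_0\|$:

$$\frac{\|f_0\|^4}2\nabla\delta(\theta_n)=\langle u_0,u_{\theta_n}\rangle\big\langle f_n-f_0,\|f_0\|^3\dot u_{\theta_n}\big\rangle=\langle f_n-f_0,\eta\rangle+o_P(n^{-1/2}). \tag{7}$$

The last equality follows from (4) and the Cauchy–Schwarz inequality, since $u_{\theta_n}\to u_0$ and $\|f_0\|^3\dot u_{\theta_n}\to\eta$ in $\mathcal L^2_{\mathcal H}$, in probability.

Finally, Taylor's formula for $g$ on $[a,1]$ and Proposition 1 give, on $A_n$,

$$\Big|f_n(h)-f_0(h)-g'(\phi_0(h))\,\frac2n\sum_{i=1}^nq_h(X_i)\Big|\le C\big((\phi_n(h)-\phi_0(h))^2+|\rho_n(h)|\big),$$

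with $C$ depending only on $g$ and $a$. The right side has expectation at most $2C/n$ for every $h$. Integrating against $|\eta|$, which is integrable on $\mathcal H$, and using Markov's inequality, we get

$$\langle f_n-f_0,\eta\rangle=\frac1n\sum_{i=1}^nY_i+O_P(n^{-1}),\qquad Y_i=2\int_{\mathcal H}q_h(X_i)\,g'(\phi_0(h))\,\eta(h)\,dh. \tag{8}$$

The $Y_i$ are i.i.d., bounded and centred, with covariance matrix $\Gamma$. The theorem follows from (6), (7), (8), the central limit theorem and Slutsky's lemma. $\square$

**Proof of Proposition 2** By convexity,

$$G(t+z)-G(z)\ge t^\top\nabla G(z)=z^\top Mt+O(|t||z|^2).$$

The Hessian in $z$ of the left side tends to zero as $(t,z)\to(0,0)$. By Taylor's formula at $z=0$, that side therefore equals $G(t)+z^\top\nabla G(t)+o(|z|^2)$. With $r=Mt-\nabla G(t)$, it follows that

$$z^\top r\le G(t)+|z|^2$$

for all $(t,z)$ near $(0,0)$. Fix any $K>0$. Since $r\to0$ as $t\to0$, for small $t$ we may take $z=(K+1)r$, which gives $K|r|^2\le G(t)$. $\square$

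## 5 Examples

Uniqueness in (A2) is clearly needed for consistency. An interior $\theta_0$ is needed for normality: if $p=1$ and $\theta_0$ is an endpoint, then $\theta_n-\theta_0$ has constant sign. The examples below concern the less obvious points. In all of them $X$ is uniform on $[0,1]$ with the usual distance, $g$ is the identity and $\mathcal H\subset(0,1/2)$. Thus $\mathbb E[\phi_n(h)]=\bar\phi(h)=2h-h^2$.

**Example 1 (the factorization (1) cannot replace (A1)).** Let $\phi_\theta(h)=2h^\theta$, with $\Theta$ a small interval around $\theta_0=1$. Then (1) holds, and $\delta$ is smooth and strictly convex because $\delta''(\theta_0)=2\|\dot u_0\|^2>0$. Here $\dot u_0=(\log h-m)u_0$, where $m$ is the mean of $\log h$ under the density $u_0^2$. So $\langle\bar\phi,\dot u_0\rangle$ is a negative multiple of the covariance of $h$ and $\log h$ under that density, and is not zero. Hence $\theta_0$ does not maximize $\langle\bar\phi,u_\theta\rangle^2$. Since $\|\phi_n-\bar\phi\|\to0$ in probability, $\theta_n$ is not consistent.

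**Example 2 (strict convexity does not give an invertible Hessian).** Let $\phi_0=\bar\phi$. Choose smooth $v_1,v_2$ such that $\phi_0,v_1,v_2$ are orthogonal with equal norms. For $\theta=(t_1,t_2)$ in a small disc around $\theta_0=0$, set

$$\phi_\theta=\phi_0+U_1(\theta)v_1+U_2(\theta)v_2,\qquad U(\theta)=(t_1,t_2^3).$$

Then $\delta=s/(1+s)$ with $s=t_1^2+t_2^6$. From $\nabla s\nabla s^\top\preceq2s\nabla^2s$ one gets $\nabla^2\delta\succeq(1-3s)(1+s)^{-3}\nabla^2s$, so $\delta$ is strictly convex on the disc. Theorem 2 applies, although $\nabla^2\delta(\theta_0)=\operatorname{diag}(2,0)$.

**Example 3 (differentiability at $\theta_0$ alone cannot replace (A3)).** In Example 2, write $(t_1,t_2^3)=R(\cos\omega,\sin\omega)$ and change $U$ to $R(\cos\alpha,\sin\alpha)$, with $\alpha=\omega-\frac14\sin2\omega$. This preserves $|U|$ and moves $U$ by at most $|t_2|^3$, so $\delta$, $\eta$ and $\Gamma$ are unchanged.

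In both examples $U$ is a homeomorphism of the plane. Projecting $\phi_n$ on the span of $\phi_0,v_1,v_2$ shows that $U_j(\theta_n)=\langle\phi_n,v_j\rangle/\langle\phi_n,\phi_0\rangle$ with probability tending to one. By Proposition 1, $\sqrt n\,U(\theta_n)$ then has the same centred Gaussian limit $(W_1,W_2)$ in both. Each $W_j$ has positive variance, since $x\mapsto\int_{\mathcal H}q_h(x)v_j(h)\,dh$ has second derivative $-v_j$ inside $\mathcal H$.

The first entry of $\sqrt n\,\theta_n$ tends in law to $W_1$ in Example 2. Here it tends in law to a variable of almost surely smaller modulus, because $|\cos\omega|<|\cos\alpha|$ off the axes. So the conclusion of Theorem 2 fails.

## 6 Concluding remarks

Once the estimator is seen as the choice of the line nearest to $g(\phi_n)$, its asymptotic theory reduces to the inequality (3), the identity (5) and the tangent inequality for $\delta$. The sampling scheme enters only through Proposition 1 and the final central limit theorem. As a by-product, (6)–(8) give an explicit i.i.d. representation of $\nabla^2\delta(\theta_0)(\theta_n-\theta_0)$. As in the theorems of [3], the interval $\mathcal H$ is fixed. Letting it shrink with $n$, in order to remove the bias seen in Example 1, is a separate problem.
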